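# Baton: A Single Model Is Near-Optimal in the Worst Case for Geo-Distributed Smooth Non-Convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Geo-distributed systems such as HALoS let each region advance its own model and merge the models later. We ask how much this concurrency can gain over advancing a single model. For smooth non-convex losses with independent, bounded-variance gradient noise, we prove that in the high-dimensional worst case it improves the gradient norm by at most a polylogarithmic factor. The result holds for every execution trace that is fixed and known in advance, and against all randomized first-order algorithms. It allows any similarity structure given by a seminorm that bounds the smoothness and the initial gradient of each linear combination of local losses. The near-optimal method, Baton, passes one model through a sequence of batches and corrects its gradient at nested time scales. The lower bound uses a new hard function, which attaches a small tag to each group of workers and doubles it until that group is stopped. As a consequence, we determine the value of data replication up to one logarithm. If $M\ge2$ regions store arbitrary overlapping sets of $L$-smooth shards, and the best-stocked region lacks a fraction $p$ of the data, then reaching gradient norm $\varepsilon$ from initial gap $\Delta$ with exact gradients takes between $\Omega(pL\Delta/(\varepsilon^2\log M))-1$ and $O(1+pL\Delta/\varepsilon^2)$ global rounds.

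## 1 Introduction

When training spans several regions, a message between regions can take much longer than a gradient computation. DiLoCo (Douillard et al., 2023) responds with many local steps between synchronizations, and Async-Local-SGD (Liu et al., 2024) also stops waiting for slow workers. HALoS (Kim et al., 2025) adds a server in each region. Each server keeps training its regional model while messages travel, and merges that model with the global one when they arrive.

This design combines two ideas. The first is *hierarchy*: nearby workers are consulted more often than distant ones. The second is *concurrency*: several models advance at once and are then combined. Kim et al. report large speedups and give a non-convex convergence bound for their method. That bound does not say what the best method could achieve on the same system.

Existing lower bounds leave the same question open. They treat identical data, unrelated data, or one uniform level of similarity. Concurrency looks most promising outside these cases, when each region approximates the objective well in some directions and poorly in others. Suppose each of a thousand regions stores a different 90% of the data. Whatever one region cannot see, most others can, so merging their work might seem to remove nearly all need for communication.

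**Our Approach.** We show that a non-convex objective can stop every region at once. Each region sees the descent direction mixed with a small tag of its own, and cannot separate the two. When it follows that direction, the function reads the tag and doubles it in the next direction. After $O(\log M)$ doublings, each of the $M$ regions has been led to a different dead end. We apply this construction to all causal intervals of an execution. Any successful algorithm must then contain a schedule that a single model could have followed.

Our contributions are the following.

- We characterize the minimax gradient norm on every fixed trace, for every similarity seminorm and all noise levels, under Assumptions 4.1–4.3. The bounds match up to a factor polylogarithmic in the number of gradient calls, and one model attains them (Theorem 4.4).
- We give a general tool for non-convex lower bounds. It combines $M$ obstacles, each stopping one group of workers, into an obstacle that stops every group, at a cost of $O(\log M)$ (Proposition B.1).
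- We determine the round complexity of every placement of replicated data up to $O(\log M)$, with exact gradients, and show that some dependence on $M$ is necessary (Theorem 5.1). For fixed networks we obtain an explicit wall-clock formula, up to logarithmic factors in time and accuracy (Corollary 5.2).

## 2 Related Work

**Optimal Distributed Complexity.** We use the graph oracle framework of Woodworth et al. (2018), with a different loss at each worker. For identical data, convex losses and intermittent communication, Woodworth et al. (2021) showed that the better of minibatch and single-machine training is near-optimal. Tyurin and Richtárik (2023; 2024) found near-optimal non-convex time complexities for unequal speeds and latencies, separately for identical and for unrelated data. Tyurin (2026a) treats bandwidth constraints, and Tyurin (2026b) shows limits of similarity assumptions in a convex setting. Our theorem allows the similarity structure and the trace both to be arbitrary.

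**Similarity and Replication.** Lower bounds under uniform Hessian similarity are due to Arjevani and Shamir (2015) for convex losses and Patel et al. (2022) for non-convex losses. They divide a chain between two groups of workers. For convex losses, averaging regional solutions can exploit average similarity (Jiang et al., 2024), and extra stored data can reduce communication (Lee et al., 2017). To our knowledge, no near-tight non-convex bound was known for general overlapping placements.

**Techniques.** Baton uses known components: control variates (Karimireddy et al., 2020), their nested and tree-structured forms (Zhou et al., 2018; Asi et al., 2021; Fang et al., 2024), and normalized steps (Cutkosky and Mehta, 2020). Gated chains, random rotations and soft projection come from Carmon et al. (2020), and Bernoulli hiding comes from Arjevani et al. (2023). Peng et al. (2026) also gate a chain on bounded alignments within blocks. The idea of tracing which data produced a query appears in adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Our new ingredient is a smooth function that amplifies such a tag without revealing it.

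## 3 Motivation

Worker $k\in[n]$ has a differentiable loss $f_k:\mathbb R^d\to\mathbb R$. For $a\in\mathbb R^n$ write $f_a=\sum_k a_kf_k$. Given a probability vector $w$, we seek a point with small gradient for
$$F=f_w=\sum_{k=1}^n w_kf_k .$$
A seminorm $N$ on $\mathbb R^n$ describes the data: $N(a)$ bounds the smoothness of $f_a$. We put $L=N(w)>0$. The noise level of worker $k$ is $\sigma_k\ge0$, and the initial gap is at most $\Delta$. Section 4.2 states these assumptions formally. Logarithms are in base two, and $C$ denotes universal constants.

**Traces.** A *trace* $G$ is a finite set of *calls* with a strict partial order $\prec$. Each call belongs to one worker, who evaluates stochastic gradients at two points using independent samples. The relation $c'\prec c$ means that the answers of $c'$ are available when $c$ starts. Traces can describe latencies, stragglers, outages and changing topologies. Let $Q=\max\{2,|G|\}$.

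An algorithm knows $G,w,N,\Delta$ and the $\sigma_k$. It chooses the points of each call as arbitrary measurable functions of shared randomness and the answers of preceding calls. Its output $\hat x$ is formed at an extra node $o$ that follows all calls. We write $\varepsilon_\star(G)$ for the supremum over $d$ of the minimax value of $\mathbb E\|\nabla F(\hat x)\|$.

**The Obstacle.** A standard lower bound hides each link of a chain from one group of workers. In the example with 90% replication, a link placed on the data missing from one region is visible to the other regions. A chain that takes the $M$ regions in turn therefore lets an algorithm pass about $M$ links per round. This leaves a factor $M$ between that lower bound and the single-model upper bound. We need to decide whether concurrent models can realize this factor.

## 4 Training with a Single Model

### 4.1 Algorithm

A *batch* is a set $A$ of calls, of which $m_k$ belong to worker $k$. Define
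$$\mathcal V_\varepsilon(A)=\Big\{\nu\in\mathbb R^n:\ \nu_k=0\text{ if }m_k=0,\quad \sum_{k:m_k>0}\frac{\nu_k^2\sigma_k^2}{m_k}\le\varepsilon^2\Big\}.$$
For $\nu\in\mathcal V_\varepsilon(A)$, weighting each worker's average answer by $\nu_k$ gives an unbiased estimate $\widehat\nabla f_\nu(x)$ with variance at most $\varepsilon^2$. We say that $A$ *resolves* $\lambda$ at noise $\varepsilon$ if some $\nu\in\mathcal V_\varepsilon(A)$ satisfies $N(w-\nu)\le\lambda$.

Fix $K\ge2$. Let $r_0=K$, and for $t\ge1$ let $r_t$ be the largest power of two dividing $t$. A *$(K,\varepsilon)$-relay* is a sequence of batches $A_0,\dots,A_{K-1}$ such that:

1. every call of $A_t$ precedes every call of $A_{t+1}$;
2. $A_t$ resolves $L/(2r_t)$ at noise $\varepsilon$, with some weights $\nu_t$.

A relay thus uses crude batches often and accurate batches rarely. Its batches are disjoint and nonempty, so $K\le Q$. Grouping equal values of $r_t$ gives
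$$\sum_{t<K}r_t\le 3K\log K. \tag{1}$$

> **Algorithm 1: Baton**
>
> **Input:** a $(K,\varepsilon)$-relay.
> 1. Set $J=\lceil\log K\rceil$, $\gamma=\varepsilon/(L\sqrt J)$ and $x_0=0$.
> 2. For $t=0,\dots,K-1$, using batch $A_t$:
>    - if $t=0$, set $g_0=\widehat\nabla f_{\nu_0}(x_0)$;
>    - otherwise set $g_t=g_{t-r_t}+\widehat\nabla f_{\nu_t}(x_t)-\widehat\nabla f_{\nu_t}(x_{t-r_t})$;
>    - set $x_{t+1}=x_t-\gamma g_t/\|g_t\|$, with no move if $g_t=0$.
> 3. Return $x_t$ for a uniformly random $t<K$.

**Comparison with Merging.** Baton has one sequence of iterates and never merges models. Its hierarchy lies in the gradient estimate. A correction that spans $r$ steps comes from a batch that is $r$ times more accurate than a one-step correction requires.

### 4.2 Convergence Analysis

**Assumption 4.1 (Similarity).** For every $a\in\mathbb R^n$, the gradient $\nabla f_a$ is $N(a)$-Lipschitz, and $\|\nabla f_a(0)\|\le N(a)\sqrt{2\Delta/L}$.

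**Assumption 4.2 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 4.3 (Noise).** Each evaluation at worker $k$ uses a fresh sample and returns an unbiased estimate of $\nabla f_k$ with variance at most $\sigma_k^2$.

Identical losses correspond to $N(a)=L|\sum_ka_k|$, and individually smooth losses to $N(a)=L\|a\|_1$. Bounds on pairwise differences, or on differences within and between regions, correspond to the largest seminorm that obeys them. Exact replicas correspond to the kernel of $N$.

The condition at $0$ is automatic for $F$ itself. Baton needs it only for $g_0$, and it can be dropped if $\nu_0=w$. Lower bounds remain valid without it.

Define the *relay accuracy* of a trace by
$$\varepsilon_{\rm rel}(G)=\inf\big\{\varepsilon>0:\ \varepsilon^2\ge L\Delta\ \text{ or }\ G\text{ contains a }(\lceil L\Delta/\varepsilon^2\rceil,\varepsilon)\text{-relay}\big\}.$$

**Theorem 4.4.** *Under Assumptions 4.1–4.3, for every trace $G$ and every seminorm $N$,*
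$$\frac{\varepsilon_{\rm rel}(G)}{C\log^2Q}\ \le\ \varepsilon_\star(G)\ \le\ 8\sqrt{\lceil\log Q\rceil}\;\varepsilon_{\rm rel}(G).$$
*The upper bound is attained by Baton, or by returning $0$. The lower bound holds in dimension polynomial in $Q$.*

Appendix A proves the upper bound, and Appendices B and C prove the lower bound.

**Influence of concurrency.** The lower bound covers every way of running, selecting and merging models on the trace, with any momentum or staleness rule. None improves the worst-case guarantee of one model by more than $O(\log^{5/2}Q)$. This factor does not depend on $N$, $w$ or the noise levels.

**Role of the tags.** The hard function hides a direction $e_0$ in each block of coordinates. Group $v$ sees $e_0$ only through the combination $e_0+\alpha e_v$. The first block carries all $M$ tags, so smoothness allows only $\alpha\approx M^{-1/2}$. Each later block produces a tag only if the query already contains it in the previous block. This rule acts on each tag separately, so doubling $\alpha$ costs only constant smoothness. At $\alpha=1$, the group can no longer align with $e_0$ well enough to continue.

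## 5 Consequences for Geo-Distributed Training

Both results of this section are proved in Appendix D.

### 5.1 Replicated Data

Let $F=\sum_iw_if_i$, where each *shard* $f_i$ is $L$-smooth and $F(0)-\inf F\le\Delta$. Region $v\in[M]$ stores a set $S_v$ of shards, and every shard is stored somewhere. Put
$$p=\min_v\sum_{i\notin S_v}w_i,\qquad \kappa=L\Delta/\varepsilon^2 .$$
In a *round*, each region adaptively evaluates exact gradients of its shards, and then all regions share everything they have seen. The number of evaluations may have any finite bound independent of $d$. Let $R_\star$ be the least number of rounds that guarantees $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ for all such losses, in all dimensions.

**Theorem 5.1.** *For every placement on $M\ge2$ regions,*
$$\frac{p\kappa}{C\log M}-1\ \le\ R_\star\ \le\ 22p\kappa+4 .$$
*For arbitrarily large $M$, there are placements with $p=1/2$ and $R_\star=O(1+\kappa/\sqrt{\log M})$.*

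Up to the logarithm, only the best-stocked region matters. If every region stores 90% of the data, the number of rounds is still $\Omega(\kappa/\log M)$, however the missing parts are arranged. The worst-case losses may depend on the placement.

### 5.2 Fixed Networks

Suppose worker $k$ runs calls back to back, each taking time $h_k$, and messages have latencies given by a metric $\rho$. Let $G_T$ consist of the calls finished by time $T$. A call precedes another if its answer can arrive before the other starts.

Fix $\varepsilon^2<L\Delta$ and $K=\lceil L\Delta/\varepsilon^2\rceil$. Let $R(v,\lambda)$ be the least time $u$ such that a batch with $m_k=\lfloor(u-\rho(v,k))_+/h_k\rfloor$ resolves $\lambda$ at noise $\varepsilon$. Define
$$\mathcal T=K\,\min_{v\in[n]}\ \max_{r\in[K]}\ \frac{R(v,L/(2r))}{r}.$$

**Corollary 5.2.** *Under Assumptions 4.1–4.3, Baton with one fixed server reaches accuracy $8\varepsilon\sqrt{\lceil\log K\rceil}$ by time $6\mathcal T\log K$. For $T<\mathcal T/2$, we have $\varepsilon_\star(G_T)\ge\varepsilon/(C\log^2Q)$.*

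**The Value of Hierarchy.** Consider at least two equal regions, each with at least two workers, with uniform weights, exact gradients and $h_k=h$. Let the latency be $\rho_1$ within a region and $\rho_2\ge\rho_1$ between regions. Let $N$ be the largest seminorm under which $F$ is $L$-smooth, each worker differs from its regional mean by a $\delta_1$-smooth function, and each regional mean differs from $F$ by a $\delta_2$-smooth function. Assume $L/K\le\delta_2\le\delta_1\le L/2$. Then
$$\mathcal T=\Theta\Big(\frac{\Delta}{\varepsilon^2}\,\big(Lh+\delta_1\rho_1+\delta_2\rho_2\big)\Big). \tag{2}$$
Routing all messages over the slow links replaces $\rho_1$ by $\rho_2$. The regional tier can therefore save a factor of order $\delta_1/\delta_2$, which can be polynomial in $K$.

## 6 Conclusion

For smooth non-convex losses in high dimension, the two ideas in hierarchical asynchronous training have different worst-case values. Consulting workers at several time scales can save polynomial factors. Advancing several models and merging them improves the attainable gradient norm by at most a polylogarithmic factor.

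Our results concern fixed, known traces and independent samples, and they do not charge for message size. They do not cover convexity, higher-order smoothness or structure specific to language models. Any larger benefit of merging must come from features outside our model.

## Impact Statement

This work is theoretical. It may inform decisions about server placement and data replication, but its worst-case bounds do not predict the performance of a particular training run.

## Appendix A. Proof of the Upper Bound in Theorem 4.4

By smoothness, a normalized step satisfies
$$F(x_{t+1})\le F(x_t)-\gamma\|\nabla F(x_t)\|+2\gamma\|g_t-\nabla F(x_t)\|+L\gamma^2/2 .$$
Summing over $K$ steps and choosing $\hat x$ uniformly gives
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{K\gamma}+\frac{L\gamma}2+2\max_{t<K}\mathbb E\|g_t-\nabla F(x_t)\| . \tag{3}$$

If $\varepsilon^2\ge L\Delta$, then $\|\nabla F(0)\|\le\sqrt2\,\varepsilon$. Otherwise, run Baton on a $(K,\varepsilon)$-relay with $K=\lceil L\Delta/\varepsilon^2\rceil$.

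The map $t\mapsto t-r_t$ clears one binary digit. Hence $g_t$ is $g_0$ plus at most $J$ estimated differences. The bias of $g_0$ is at most $\frac{L}{2K}\sqrt{2\Delta/L}\le\varepsilon$. The difference computed at step $t$ estimates $\nabla F(x_t)-\nabla F(x_{t-r_t})$ with conditional bias at most
$$N(w-\nu_t)\,\|x_t-x_{t-r_t}\|\le L\gamma/2 .$$
The noise terms are martingale differences with total variance at most $(2J+1)\varepsilon^2$. Therefore
$$\mathbb E\|g_t-\nabla F(x_t)\|\le\varepsilon+JL\gamma/2+\sqrt{3J}\,\varepsilon .$$
With $\gamma=\varepsilon/(L\sqrt J)$, inequality (3) gives $\mathbb E\|\nabla F(\hat x)\|\le8\sqrt J\varepsilon$. Since $K\le Q$, taking the infimum over $\varepsilon$ proves the bound. ∎

## Appendix B. A Hard Function That Stops Every Group

A *profile of strength* $\lambda>0$ is a vector $\phi\in\mathbb R^n$ with
$$\langle\phi,w\rangle=1,\qquad|\langle\phi,a\rangle|\le N(a)/\lambda\quad\text{for all }a .$$
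By the Hahn–Banach theorem there is a profile $\phi^0$ of strength $L$. It also has every smaller strength.

Consider *stages* $s=1,\dots,S$. Stage $s$ has a strength $\lambda_s\in(0,L]$ and $M\ge2$ profiles $\phi^{s,1},\dots,\phi^{s,M}$ of that strength. Each evaluation at worker $k$ *unlocks* each pair $(s,v)$ independently, with probability
$$q^{s,v}_k=\min\big\{1,\ C_\star\varepsilon^2\log M\,(\phi_k^{s,v})^2/\sigma_k^2\big\}.$$
Here $0/0=0$, and a positive number divided by $0$ is $\infty$. A call unlocks a pair if either of its evaluations does. Set $\mathcal G_1=G\cup\{o\}$ and
$$\mathcal G_{s+1}=\{c:\ \text{for every }v\in[M],\text{ some call }c'\in\mathcal G_s\text{ with }c'\prec c\text{ unlocks }(s,v)\}.$$
These sets are upward closed and decreasing in $s$.

**Proposition B.1.** *There is a universal constant $C_\star$ with the following property. Suppose that*
$$C_\star\varepsilon^2\log M\sum_{s=1}^S\frac1{\lambda_s}\le\Delta\qquad\text{and}\qquad\Pr[o\in\mathcal G_{S+1}]\le\frac12 . \tag{4}$$
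*Then in all sufficiently large dimensions, for every algorithm on $G$, some instance satisfying Assumptions 4.1–4.3 has $\mathbb E\|\nabla F(\hat x)\|>\varepsilon$.*

We first pad the list of stages. Before each stage $s$, insert stages of strengths $L,L/2,L/4,\dots$, ending at the last such value that is at least $\lambda_s$. Give them only the profile $\phi^0$. This at most triples $\sum_s1/\lambda_s$. It can only shrink the final set $\mathcal G_{S+1}$, because each step of the recursion is monotone and maps an upward closed set into itself. We may thus assume $\lambda_1=L$ and $\lambda_{s+1}\ge\lambda_s/2$.

The universal constants below are chosen in the order $\Lambda$, $C_0$, $C_\star$.

### B.1 Construction

Put
$$H=\lceil\tfrac12\log M\rceil,\qquad\tau=2^{-H}/100,\qquad\mu=10^{-5},\qquad\eta=4\cdot10^7\varepsilon .$$
Each stage consists of $H+1$ *blocks*, with tag sizes $2^{-H},2^{-H+1},\dots,1$ in that order. Number all blocks $b=1,\dots,P$, and write $\alpha_b$ for the tag size. A block in stage $s$ has length $\ell_b=C_0\eta/\lambda_s$, so $\ell_b\le2\ell_{b-1}$.

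The variable is $x=(x_1,\dots,x_P)$ with $x_b\in\mathbb R^D$. Let $U_b:\mathbb R^{M+1}\to\mathbb R^D$ be linear isometries, and let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$. Define
$$u_b=x_b/\ell_b,\qquad\pi(u)=\frac{u}{\sqrt{1+\|u\|^2}},\qquad\xi_b=(y_b,z_{b,1},\dots,z_{b,M})=U_b^\top\pi(u_b).$$
Then $\|\xi_b\|<1$. The first two derivatives of $\pi$ are bounded independently of $D$.

Fix three smooth bounded functions on $\mathbb R$ with bounded first and second derivatives:

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[2/3,\infty)$;
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,0.97]$, and equals $1$ on $[0.99,\infty)$;
- $\psi(t)=t$ on $[-2,2]$.

Let $X(t)=\int_{-\infty}^t\chi$, so that $0\le X(t)\le(t-\frac12)_+\le t^2/2$. The *score* and *gate* of block $b$ are
$$Y_b=y_b+\alpha_b^2\sum_vX(z_{b,v}/\alpha_b),\qquad\Gamma_b=\Psi(Y_b),$$
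and we put $\Gamma_0=1$. We have $y_b\le Y_b\le y_b+\|z_b\|^2/2\le1-(1-y_b)^2/2$. Since $31/32<0.97$,
$$y_b\le3/4\ \Rightarrow\ \Gamma_b=0\text{ in a neighborhood},\qquad y_b\ge0.99\ \Rightarrow\ \Gamma_b=1. \tag{5}$$

The *tag terms* are
$$T_{b,v}=\alpha_b^2\,\psi(z_{b,v}/\alpha_b)\,\chi(z_{b-1,v}/\alpha_{b-1}),$$
where the factor $\chi$ is omitted if $b$ is the first block of a stage. Define
$$\mathcal C=\eta\sum_b\ell_b\Big[\frac\mu2\|u_b\|^2-\Gamma_{b-1}\Big(2+y_b+\sum_vT_{b,v}\Big)\Big],$$
$$\mathcal P_{s,v}=\eta\sum_{b\text{ in stage }s}\ell_b\Big[\Gamma_{b-1}T_{b,v}+\Lambda(|z_{b,v}|-\tau)_+^2\Big],$$
$$f_k=\phi^0_k\,\mathcal C+\sum_{s,v}\phi_k^{s,v}\,\mathcal P_{s,v}.$$
Every profile has $w$-average one. The tag terms therefore cancel in the objective:
$$F=\eta\sum_b\ell_b\Big[\frac\mu2\|u_b\|^2-\Gamma_{b-1}(2+y_b)+\Lambda\sum_v(|z_{b,v}|-\tau)_+^2\Big]. \tag{6}$$

### B.2 A Small Gradient Opens Every Gate

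**Lemma B.2.** *For a universal $\Lambda$, if $\|\nabla F(x)\|\le10^{-7}\eta$ then $\Gamma_b=1$ for all $b$.*

*Proof.* We use induction on $b$, so assume $\Gamma_{b-1}=1$. Let $\hat z_v=\operatorname{sign}(z_{b,v})(|z_{b,v}|-\tau)_+$. By (6),
$$\nabla_{x_b}F=\eta\big[\mu u_b-\pi'(u_b)U_bE\big],\qquad E=e_0+W-2\Lambda(0,\hat z),$$
where
$$W=\frac{\ell_{b+1}}{\ell_b}\,\Psi'(Y_b)\,(2+y_{b+1})\,\nabla_{\xi_b}Y_b$$
and $W=0$ for $b=P$. The $e_0$-coordinate of $W$ is nonnegative. Since $\chi(t)\le2|t|$, we have $\|\nabla Y_b\|\le\sqrt5$. Hence $\|W\|\le C_1$ for a universal $C_1$ that does not depend on $\Lambda$. Put $\theta=1/100$ and $\Lambda=C_1/(2\theta)$.

Let $t=\sqrt{1+\|u_b\|^2}$. The Jacobian $\pi'(u_b)$ has eigenvalue $t^{-3}$ along $u_b$ and $t^{-1}$ on the orthogonal complement. Apply its inverse to the gradient, whose norm is at most $\eta\mu\theta$. This gives
$$\|\pi(u_b)-\beta U_bE\|\le\theta,\qquad\beta=1/(\mu t^4).$$
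We read this inequality in three groups of coordinates.

- Along $U_be_0$, it gives $y_b\ge\beta-\theta$. Thus $y_b\ge-\theta$ and $\beta\le2$. It follows that $\|\pi(u_b)\|^2=1-t^{-2}\ge1-\sqrt{2\mu}$.
- In the tag coordinates, it gives $\|z_b+2\beta\Lambda\hat z\|\le\beta C_1+\theta=(1+2\beta\Lambda)\theta$. Each $z_{b,v}$ has the sign of $\hat z_v$ and at least its magnitude, so $\|\hat z\|\le\theta$. Hence $\|z_b\|\le\theta+\tau\sqrt M\le2\theta$.
- Outside the range of $U_b$, the component of $\pi(u_b)$ has norm at most $\theta$.

Therefore $y_b^2\ge1-\sqrt{2\mu}-5\theta^2>0.99$. Together with $y_b\ge-\theta$, this gives $y_b>0.99$. By (5), $\Gamma_b=1$. ∎

### B.3 The Instance Satisfies the Assumptions

**Smoothness.** Take any coefficients $|\theta_v|\le1$. As a function of $(\xi_{b-1},\xi_b)$, the sum $\sum_v\theta_vT_{b,v}$ has a block-diagonal Hessian, with one block of size at most two for each $v$. The entries are universally bounded, because $\alpha_b=2\alpha_{b-1}$ within a stage. At the origin the sum vanishes. Its gradient there has norm at most $2^{-H}\sqrt M\le1$ in a first block, and is zero in other blocks.

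The sum and its first two derivatives are therefore universally bounded on the unit balls. The same holds for $Y_b$ and $\Gamma_b$. The gradient of $\sum_v\theta_v(|z_{b,v}|-\tau)_+^2$ is bounded by $2$ and is $2$-Lipschitz.

In $f_a$, all coefficients belonging to stage $s$ have magnitude at most $N(a)/\lambda_s$. So the terms indexed by $b$ equal $\eta\ell_bN(a)/\lambda_s$ times a $C$-smooth function of $(u_{b-1},u_b)$. Since $\ell_{b-1}\ge\ell_b/2$, their smoothness in $x$ is at most $4CN(a)/C_0$. Terms whose indices have the same parity involve disjoint variables. Thus $f_a$ is $N(a)$-smooth once $C_0\ge8C$.

**Initial point.** At $x=0$, only the terms with $b=1$ have nonzero gradient, so $\|\nabla f_a(0)\|\le C\eta N(a)/L$. By (6),
$$F(0)-\inf F\le3\eta\sum_b\ell_b=3C_0\eta^2(H+1)\sum_s1/\lambda_s .$$
For large $C_\star$, condition (4) now gives Assumptions 4.1 and 4.2.

**Oracle.** The *frontier* of $x$ is the last stage containing a block $b$ with $\Gamma_{b-1}>0$ or $\max_v|z_{b,v}|>\tau$. Apart from the quadratic regularizer, all terms of later stages have zero gradient at $x$.

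If the frontier is $s$, the oracle returns the gradient of $f_k$ with each coefficient $\phi_k^{s,v}$ modified. The coefficient becomes $\phi_k^{s,v}/q_k^{s,v}$ if the evaluation unlocks $(s,v)$, and $0$ otherwise. This oracle is unbiased.

For any signs $\theta_v$, the bounds above give $\|\sum_v\theta_v\nabla\mathcal P_{s,v}\|^2\le C(H+1)\eta^2$. Averaging over independent random signs gives $\sum_v\|\nabla\mathcal P_{s,v}\|^2\le C(H+1)\eta^2$. The modified coefficients are independent, and each has variance at most $\sigma_k^2/(C_\star\varepsilon^2\log M)$. The oracle thus has variance at most $\sigma_k^2$ for large $C_\star$.

### B.4 Tags Cannot Be Separated

Fix all unlocking outcomes, and suppose $o\notin\mathcal G_{S+1}$. For a node $c$, let $s(c)\le S$ be the largest $s$ with $c\in\mathcal G_s$. Let $Z(c)$ be the set of $v$ such that no call of $\mathcal G_{s(c)}$ preceding $c$ unlocks $(s(c),v)$. It is nonempty by maximality of $s(c)$. Let $Z^+(c)$ be $Z(c)$ without the indices that $c$ itself unlocks at this stage.

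Put $n_{b,v}=e_v-\alpha_be_0$, and define subspaces of $\mathbb R^{M+1}$ by
$$V_b(c)=\begin{cases}\mathbb R^{M+1}&\text{if }b\text{ is before stage }s(c),\\ \{n_{b,v}:v\in Z(c)\}^\perp&\text{if }b\text{ is in stage }s(c),\\ \{0\}&\text{if }b\text{ is after stage }s(c).\end{cases}$$
Define $V_b^+(c)\supseteq V_b(c)$ in the same way from $Z^+(c)$. If $c'\prec c$, then either $s(c')<s(c)$, or the stages agree and $Z(c)\subseteq Z^+(c')$. Hence
$$c'\prec c\ \Rightarrow\ V_b^+(c')\subseteq V_b(c). \tag{7}$$

Call $\xi=(\xi_b)_b$ *faithful at $c$* if $\|\xi_b\|<1$ and $\operatorname{dist}(\xi_b,V_b(c))<\tau$ for all $b$. Let $\Pi^+$ be the orthogonal projection onto $\prod_bV_b^+(c)$.

For an evaluation in $c$ and a stage $r$, let $\Phi_r(\xi)$ be the sum of the terms of $f_k$ in stages up to $r$. We exclude the regularizer and use the modified coefficients in stage $r$. At a point with frontier $r$, block $b$ of the oracle's answer is
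$$\eta\mu\phi_k^0u_b+\ell_b^{-1}\pi'(u_b)\,U_b\nabla_{\xi_b}\Phi_r(\xi). \tag{8}$$

**Lemma B.3.** *Let $\xi$ be faithful at $c$. Then the last gate of stage $s(c)$ and all later gates vanish, and the frontier $r$ is at most $s(c)$. If $c$ is a call, then $\nabla\Phi_r(\xi)=\Pi^+\nabla\Phi_r(\Pi^+\xi)$.*

*Proof.* Let $b$ be in stage $s(c)$ and let $v\in Z(c)$. Faithfulness gives $|\langle\xi_b,n_{b,v}\rangle|\le\sqrt2\tau$, so
$$|z_{b,v}/\alpha_b-y_b|\le0.02 . \tag{9}$$
The last block of the stage has $\alpha_b=1$. There $y_b>3/4$ would force $z_{b,v}>0.73$ and hence $\|\xi_b\|>1$. Its gate therefore vanishes by (5). All later blocks have $\|\xi_b\|<\tau$. This proves the claims about the gates and the frontier.

The faithful set is open and convex, and $\Pi^+$ maps it into itself. It therefore suffices to show that $\nabla\Phi_r$ lies in $\prod_bV_b^+(c)$ throughout this set. Then $\Phi_r=\Phi_r\circ\Pi^+$ on the set, and the last claim follows by differentiation.

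For $r<s(c)$ this is immediate. Let $r=s(c)$, fix $v\in Z^+(c)$, and fix a block $b$ of this stage. We show that the terms indexed by $b$ have zero derivative along $n_{b,v}$, and also along $n_{b-1,v}$ when block $b-1$ is in the same stage.

The coefficient of $\mathcal P_{r,v}$ is zero. Tag terms and penalties with an index other than $v$ do not change along either direction. It remains to examine $\Gamma_{b-1}$ and $y_b+T_{b,v}$. By (9), $\psi'(z_{b,v}/\alpha_b)=1$.

- Suppose $b$ is the first block of the stage. The derivative of $y_b+T_{b,v}$ along $n_{b,v}$ is $-\alpha_b+\alpha_b=0$, and $\Gamma_{b-1}$ does not depend on $\xi_b$.
- Suppose $b$ is not first and $y_{b-1}\le3/4$. Then $\Gamma_{b-1}$ vanishes nearby, and so do all terms it multiplies.
- Suppose $b$ is not first and $y_{b-1}>3/4$. By (9), $z_{b-1,v}/\alpha_{b-1}>2/3$, where $\chi=1$ and $\chi'=0$. So $y_b+T_{b,v}$ has zero derivative along both directions. The derivative of $Y_{b-1}$ along $n_{b-1,v}$ is $-\alpha_{b-1}+\alpha_{b-1}=0$, so that of $\Gamma_{b-1}$ is also zero. ∎

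### B.5 Completing the Proof of Proposition B.1

Draw the $U_b$ independently and uniformly. Condition on the algorithm's randomness and on unlocking outcomes with $o\notin\mathcal G_{S+1}$. The subspaces $V_b(c)$ are then fixed.

Consider any assignment of a stage $r$ to every evaluation. There are at most $S^{2Q}$ assignments. For each, define an *ideal run*, which answers by (8) with the assigned $r$ and with $\Pi^+\nabla\Phi_r(\Pi^+\xi)$ in place of $\nabla\Phi_r(\xi)$.

Given its query, an ideal answer at $c$ depends on each $U_b$ only through its restriction to $V_b^+(c)$. By (7) and induction, an ideal query at $c$ depends only on the restrictions to the $V_b(c)$. This includes the output at $o$.

Condition on those restrictions, and take a unit vector $e\perp V_b(c)$. Then $U_be$ is uniform on the unit sphere of a subspace of dimension at least $D-M$. The standard spherical cap bound gives
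$$\Pr\Big[|\langle e,\xi_b\rangle|\ge\frac{\tau}{\sqrt{M+1}}\Big]\le2\exp\Big(-\frac{(D-M)\tau^2}{2(M+1)}\Big).$$
Take a union bound over an orthonormal basis of $V_b(c)^\perp$, all blocks, all queries and all assignments. For some $D$ polynomial in $M$, $P$ and $Q$, all queries of all ideal runs are faithful with probability at least $1/2$.

On this event, take the assignment given by the frontiers of the real run. Lemma B.3 and induction along $\prec$ show that the real run equals this ideal run. The real output is therefore faithful at $o$, so $\Gamma_P=0$. Lemma B.2 gives $\|\nabla F(\hat x)\|>10^{-7}\eta=4\varepsilon$.

By (4), this happens with overall probability at least $1/4$. Hence some fixed choice of the $U_b$ has $\mathbb E\|\nabla F(\hat x)\|>\varepsilon$. Unused coordinates extend the instance to every larger dimension. ∎

## Appendix C. Proof of the Lower Bound in Theorem 4.4

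**Lemma C.1.** *If a batch $A$ does not resolve $\lambda>0$ at noise $\bar\varepsilon$, then some profile $\phi$ of strength $\lambda$ satisfies $\sum_{k:m_k>0}m_k\phi_k^2/\sigma_k^2\le\bar\varepsilon^{-2}$.*

*Proof.* The set $\mathcal V_{\bar\varepsilon}(A)+\{a:N(a)\le\lambda\}$ is convex and symmetric, and it does not contain $w$. It is closed, being the sum of a subspace and a compact set. By separation, some $\phi$ has $\langle\phi,w\rangle=1$ and is at most $1$ on this set.

Both summands contain $0$, so $\phi$ is at most $1$ on each. The bound on the second summand says that $\phi$ has strength $\lambda$. The supremum on the first is $\bar\varepsilon(\sum_{k:m_k>0}m_k\phi_k^2/\sigma_k^2)^{1/2}$. ∎

Fix $0<\bar\varepsilon<\varepsilon_{\rm rel}(G)$, and let $K=\min\{\lceil L\Delta/\bar\varepsilon^2\rceil,Q+1\}$. Then $2\le K\le2L\Delta/\bar\varepsilon^2$, and $G$ contains no $(K,\bar\varepsilon)$-relay. We apply Proposition B.1 with
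$$\varepsilon=\bar\varepsilon/(C'\log^2Q)$$
for a large universal $C'$. In the rest of this appendix, $a$, $c$ and $x$ denote nodes of the trace, and $I(a,c)=\{x:a\prec x\prec c\}$.

**Stages.** Put $j=\lfloor\log Q\rfloor+1$ and $B=j^2+1$. For each $t=0,\dots,K-1$, take a group of $B$ consecutive stages of strength $L/(2r_t)$. Thus $S=KB$.

Index the profiles of a stage by triples $(a,c,i)$ with $a\in G$, $c\in G\cup\{o\}$ and $1\le i\le i_0=\lceil\log(2SQ(Q+1))\rceil$. Call $I(a,c)$ *deficient* for a stage if it does not resolve that stage's strength at noise $\bar\varepsilon$. For a deficient interval use the profile of Lemma C.1, for every $i$. For other intervals use $\phi^0$. If $G$ is empty, use two copies of $\phi^0$.

Then $\log M=O(\log Q)$. By (1),
$$\varepsilon^2\log M\sum_s\frac1{\lambda_s}\le\frac{C\varepsilon^2K\log^4Q}{L}\le\frac{2C\Delta}{C'^2}.$$
So the first condition in (4) holds for large $C'$.

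**A good event.** Fix a stage $s$, a deficient interval $I(a,c)$ and an index $i$. By Lemma C.1, the probability that some call in the interval unlocks $(s,(a,c,i))$ is at most $2C_\star\varepsilon^2\log M/\bar\varepsilon^2\le1/2$. These events are independent over $i$. A union bound shows that the following holds with probability at least $1/2$:

> (∗) For every stage $s$ and every deficient $I(a,c)$, there is an $i$ such that no call in $I(a,c)$ unlocks $(s,(a,c,i))$.

**Lemma C.2.** *Assume (∗). Let stages $s,\dots,s+B-1$ have strength $\lambda$, and let $c\in\mathcal G_{s+B}$. Then $I(a,c)$ resolves $\lambda$ for some $a\in\mathcal G_s$ with $a\prec c$.*

*Proof.* Write $\operatorname{past}(x)=\{a\in\mathcal G_s:a\prec x\}$. This set is nonempty for every $x\in\mathcal G_{s+1}$. Suppose that $I(a,c)$ is deficient for all $a\in\operatorname{past}(c)$.

We first show that descending one stage can remove any chosen element from the past. Let $x\preceq c$ lie in $\mathcal G_{s'+1}$, where $s\le s'<s+B$, and let $a\in\operatorname{past}(c)$. Choose $i$ by (∗) for stage $s'$. Some $x'\in\mathcal G_{s'}$ with $x'\prec x$ unlocks $(s',(a,c,i))$. We have $x'\prec c$ and $x'\notin I(a,c)$, so $a\not\prec x'$. Thus
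$$\operatorname{past}(x')\subseteq\operatorname{past}(x)\setminus\{a\}.$$

Next, $j$ descents suffice to halve the past. At most $Q$ subsets of $\operatorname{past}(x)$ have the form $\operatorname{past}(x')$ for a call $x'$. Draw $j$ independent uniform elements of $\operatorname{past}(x)$. They all miss a given subset of at least half the size with probability at most $2^{-j}<1/Q$. Some choice of $j$ elements therefore meets every such subset. Removing these elements in turn leads to a node whose past has less than half the original size.

Start from $c$ and perform $j$ halvings. We reach a node of $\mathcal G_{s+B-j^2}=\mathcal G_{s+1}$ whose past has fewer than $Q2^{-j}<1$ elements. This is a contradiction. ∎

Suppose that (∗) holds and $o\in\mathcal G_{S+1}$. Apply Lemma C.2 to the groups of stages, from last to first. We obtain nodes
$$a_0\prec a_1\prec\dots\prec a_K=o$$
such that $I(a_t,a_{t+1})$ resolves $L/(2r_t)$ at noise $\bar\varepsilon$. These intervals form a $(K,\bar\varepsilon)$-relay, which $G$ does not contain.

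The second condition in (4) therefore holds. Proposition B.1 gives $\varepsilon_\star(G)\ge\bar\varepsilon/(C'\log^2Q)$, and we let $\bar\varepsilon$ increase to $\varepsilon_{\rm rel}(G)$. Both $M$ and $P$ are polynomial in $Q$, so the dimension is too. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

If $p=0$, one region solves the problem alone. Assume $p>0$.

**Lower bound.** Create a worker $(v,i)$ for every $i\in S_v$, and divide the weight $w_i$ among the copies of shard $i$. Take
$$N(a)=L\sum_i\Big|\sum_{v:\,i\in S_v}a_{(v,i)}\Big| .$$
Every profile is constant across the copies of a shard. The instance of Appendix B thus gives these copies the same $L$-smooth loss.

Model an algorithm with $R$ rounds by a trace in which each region performs finitely many successive sweeps over its workers in each round. Calls in different regions are ordered only across rounds.

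Use $S=R+1$ stages of strength $pL$. Let $\phi^{s,v}$ be $0$ on all copies of shards in $S_v$, and $1/\sum_{i\notin S_v}w_i$ on all other workers. This is a profile of strength $pL$. No call in region $v$ ever unlocks $(s,v)$.

We claim that no call of round $r$ lies in $\mathcal G_{r+1}$. Such a call, in region $v$, would need a predecessor in $\mathcal G_r$ outside region $v$. That predecessor belongs to an earlier round, which is impossible by induction. Hence $o\notin\mathcal G_{R+2}$.

Proposition B.1 now rules out accuracy $\varepsilon$ whenever $R+1\le p\kappa/(C_\star\log M)$.

**Upper bound.** Choose a region $v$ attaining $p$, and put $\tilde f=\sum_{i\in S_v}w_if_i$. Then $F-\tilde f$ is $pL$-smooth. The region takes normalized steps of length $\gamma=\varepsilon/(4L)$ using
$$g_t=\nabla\tilde f(x_t)+\nabla(F-\tilde f)(\bar x).$$
The anchor $\bar x$ is reset to the current point every $\lceil1/p\rceil$ steps, at a cost of two rounds. The gradient error is at most $pL\cdot\gamma/p=\varepsilon/4$. By (3), $K=\lceil11\kappa\rceil$ steps suffice. They use at most $2(pK+1)\le22p\kappa+4$ rounds.

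**Dependence on $M$.** Take $2m$ equally weighted shards and one region for each set of $m$ shards. Then $p=1/2$ and $m\ge\frac12\log M$.

Work in cycles of $m$ normalized steps of length $\gamma=\varepsilon/(4L\sqrt m)$. Start each cycle with an exact gradient, draw $m$ independent uniform shard indices, and use a region that stores all of them. After each step, add $\nabla f_i(x_{t+1})-\nabla f_i(x_t)$ to the estimate, where $i$ is the next index. This is the estimator of Nguyen et al. (2017).

The error increments are martingale differences with second moment at most $L^2\gamma^2$. The expected error is thus at most $L\gamma\sqrt m=\varepsilon/4$. By (3), $\lceil11\kappa\sqrt m\rceil$ steps suffice, and they use $O(1+\kappa/\sqrt m)$ rounds. ∎

### D.2 Proof of Corollary 5.2 and Equation (2)

**Upper bound.** Place the server at a minimizing $v$. To run a batch resolving $\lambda$, a worker with $m_k\ge1$ receives the points, waits for its next call, runs $m_k$ calls and replies. This takes time at most
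$$2\rho(v,k)+(m_k+1)h_k\le2R(v,\lambda).$$
By (1), a $(K,\varepsilon)$-relay fits in time $2(\mathcal T/K)\sum_tr_t\le6\mathcal T\log K$. Appendix A gives the accuracy.

**Lower bound.** By Theorem 4.4, it suffices to show that $\varepsilon_{\rm rel}(G_T)<\varepsilon/3$ implies $T\ge\mathcal T/2$. Under this hypothesis, $G_T$ contains a relay with at least $3K$ batches and noise at most $\varepsilon$. Choose one call from each batch $A_t$, with worker $v_t$ and finishing time $T_t$.

Given $t<K$, choose $r\in[K]$ with $R(v_t,L/(2r))\ge r\mathcal T/K$. Some power of two lies in $[r,2r-1]$. Hence some $t'$ with $t<t'\le t+2r-1$ has $r_{t'}\ge r$.

The batch $A_{t'}$ resolves $L/(2r)$. Its calls at worker $k$ start no earlier than $T_t+\rho(v_t,k)$ and finish by $T_{t'+1}$. Therefore
$$T_{t'+1}-T_t\ge R(v_t,L/(2r))\ge(t'+1-t)\,\frac{\mathcal T}{2K}.$$
Start at $t=0$ and repeat from $t'+1$ until the index reaches $K$. All indices stay below $3K$, and summing gives $T\ge\mathcal T/2$.

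**Equation (2).** A worker alone resolves $\delta_1+\delta_2$, its region resolves $\delta_2$, and all workers together resolve every $\lambda$. These batches take times $h$, $h+\rho_1$ and $h+\rho_2$. This gives the upper bound on $\mathcal T$.

For the lower bound, consider any vector $\phi$ whose mean has magnitude at most $L$, whose regional means differ from its mean by at most $\delta_2$, and whose entries differ from their regional means by at most $\delta_1$. Maximality of $N$ gives $N(a)\ge|\langle\phi,a\rangle|$.

One such vector vanishes on a given region, is constant elsewhere, and has mean $\delta_2$. Another vanishes at a given worker, is constant on the rest of that region, and has all regional means equal to $\delta_1$. Hence $R(v,\lambda)\ge\rho_i$ whenever $\lambda<\delta_i$, for $i=1,2$. Also $R(v,L/2)\ge h$. Taking $r=1$ and $r=\lfloor L/(2\delta_i)\rfloor+1\le K$ in the definition of $\mathcal T$ gives (2). ∎
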